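# Convergence to, and Escape from, Uniformity of Iterated Probability Density Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability density quantile (pdQ) of a density $f$ is the normalized composition of $f$ with its quantile function. Suppose that $\int f^n<\infty$ for every $n$, so that this mapping can be iterated indefinitely. Staudte and Xia showed that the iterates tend to the uniform density in $L_2$ exactly when a ratio of moments tends to one. They verified this for bounded $f$ and found no density for which it fails. We characterize the convergent densities by their level sets. For unbounded $f$, the iterates tend to the uniform density if and only if the measure of $\{f>e^y\}$ agrees asymptotically, in the sense of local averages, with $e^{-\psi(y)}$ for some $\psi$ with $\psi''\to\infty$. Convergence to uniformity in probability, in every $L_r$ and in symmetrized Kullback–Leibler divergence are equivalent. We also find all fixed points, and determine which non-increasing densities are attracted to each non-increasing one. Finally, among densities on $(0,1)$ lying in every $L_r$, a Baire-generic one has a dense orbit. Such a density can be continuous, with a single singularity of arbitrarily slow growth.

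*Keywords: convergence in $L_r$ norm; domain of attraction; exponential family; fixed point; Kullback–Leibler divergence; size bias*

## 1 Introduction

### 1.1 Background and summary

The pdQ $f^*$ of Staudte (2017) rescales the density quantile function of Parzen (1979) to a density on the unit interval. It records the shape of a distribution and discards location and scale. Staudte & Xia (2018) studied the iterates $f^{n*}$, assuming that $\mu_n=\int f^n$ is finite for all $n$. Their main result, Theorem 2.4 in the arXiv numbering, says that $f^{n*}\to1$ in $L_2$, or equivalently in every $L_r$, if and only if
$$\kappa_n:=\mu_n\mu_{n+2}/\mu_{n+1}^2\to1 .$$
Their Theorem 2.5 verifies this condition for bounded $f$. Their Theorem 2.6 adds convergence in probability to the equivalence, provided that $\{\kappa_n\}$ is bounded. They report that they could not construct a density whose iterates fail to converge to uniformity.

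Since $\kappa_n-1$ is the squared $L_2$ distance from $f^{n*}$ to $1$, this criterion leaves open which unbounded densities converge. We answer that question in Section 2, under the same moment assumption. Theorem 2.3 gives a necessary and sufficient condition on the level sets of $f$. It also removes the proviso on $\{\kappa_n\}$ and adds convergence in Kullback–Leibler divergence to the equivalent statements. The condition reduces to a simple ratio test when the level sets satisfy a convexity assumption.

Section 3 concerns densities that are not attracted to uniformity. We list all fixed points, find the domains of attraction of the non-increasing ones among non-increasing densities, and construct dense orbits. The construction shows that no unbounded envelope can replace boundedness in the convergence theorem of Staudte and Xia. Section 4 contains a discussion.

On the values of a density, the pdQ mapping acts by size biasing and rescaling, so our results touch two older subjects.

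The first is iterated size biasing and the related stationary excess operator; see Harkness & Shantaram (1969) and Al Jedidi *et al.* (2016). The laws that size biasing merely rescales are the lognormal laws and their log-periodic modifications; see Vardi *et al.* (1981), Pakes (1996) and Arratia *et al.* (2019). Our description of the *law of the values* of a fixed point is this known result.

The second is the limit theory for exponential families of Balkema *et al.* (1993, 1999, 2003). From it, and from the roughened measures of Balkema & Embrechts (2007), we take the idea of writing a measure as $e^{-\psi}$ times a measure that is asymptotically Lebesgue. That theory concerns non-degenerate limits of standardized tilted laws, and the lognormal case of Theorem 3.2 is closely related to its normal domain of attraction. Convergence to uniformity asks only that the tilted laws concentrate. Our main step, Proposition 2.2, obtains a representation from concentration alone.

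### 1.2 Definitions and a formula for the iterates

Densities are Borel functions, identified when equal almost everywhere; they need not be continuous. We write $|A|$ for Lebesgue measure and $\|f\|$ for the essential supremum. The random variable $U$ has the uniform distribution $\mathcal U$ on $(0,1)$. Convergence in every $L_r$ refers to $0<r<\infty$.

**Definition 1.1** *Let $f$ be a density with quantile function $Q$ and $\kappa=\int f^2<\infty$. Its pdQ is $f^*=f\circ Q/\kappa$ on $(0,1)$. Put $f^{1*}=f^*$ and $f^{(n+1)*}=(f^{n*})^*$. If all the iterates exist, $f$ has infinite $*$-order.*

Since $Q(U)$ has density $f$, the function $f^*$ is positive almost everywhere, and for Borel $\varphi\ge0$,
$$\int_0^1\varphi(f^*(u))\,du=\int\varphi(f(x)/\kappa)\,f(x)\,dx. \tag{1}$$
Infinite $*$-order is equivalent to the finiteness of all $\mu_n$ (Staudte & Xia, 2018, Proposition 2.2); the induction below shows this for general Borel densities. As in that paper, the distance from uniformity of a density $g$ on $(0,1)$ is the root of the symmetrized Kullback–Leibler divergence,
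$$d^2(\mathcal U,g)=\int_0^1(g-1)\ln g\,du .$$

We describe the level sets of $f$ by
$$\lambda(s)=|\{f>s\}|,\qquad \nu(B)=|\{x:\ f(x)>0,\ \ln f(x)\in B\}|.$$
For real $t\ge1$ and integer $n\ge1$, put
$$K(t)=\ln\int e^{ty}\,\nu(dy),\qquad P_t(dy)=e^{ty-K(t)}\nu(dy),\qquad c_n=K(n+1)-K(n), \tag{2}$$
and let $Y_t\sim P_t$. Thus $K(t)=\ln\int f^t$ is convex and $\ln\kappa_n=c_{n+1}-c_n$. For $t>1$, the mean and variance of $Y_t$ are $K'(t)$ and $K''(t)$. We set $K'(1)=\int f\ln f$, which may be $-\infty$.

**Proposition 1.2** *Let $f$ have infinite $*$-order, and let $Q_n$ be the quantile function of the density $f^n/\mu_n$. For $n\ge1$:*

*(i) $f^{n*}=e^{-c_n}f\circ Q_n$, so $\ln f^{n*}(U)$ is distributed as $Y_n-c_n$;*

*(ii) $\int_0^1(f^{n*})^r=\prod_{j=0}^{r-2}\kappa_{n+j}^{\,r-1-j}$ for integers $r\ge2$, and $\int_0^1(f^{n*}-1)^2=\kappa_n-1$;*

*(iii) $d^2(\mathcal U,f^{n*})=K'(n+1)-K'(n)$.*

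Part (ii) is due to Staudte & Xia (2018).

**Proof of Proposition 1.2:** Let $F_n$ be the cdf of $f^n/\mu_n$. Part (i) holds for $n=1$. If it holds for $n$, then $f^{n*}$ has cdf $F_{n+1}\circ Q_n$. The continuous functions $F_n$ and $F_{n+1}$ have the same intervals of constancy. Hence the inverse of this cdf is $F_n\circ Q_{n+1}$, and $Q_n\circ F_n\circ Q_{n+1}=Q_{n+1}$. It follows that $f^{(n+1)*}$ is proportional to $f\circ Q_{n+1}$, whose integral is $e^{c_{n+1}}$. This proves (i).

By (i), $\ln\int_0^1(f^{n*})^r=\sum_{j=1}^{r-1}(c_{n+j}-c_n)$, which gives (ii). Finally, $dP_{n+1}/dP_n=e^{y-c_n}$, so $d^2(\mathcal U,f^{n*})=\mathbb E(Y_{n+1}-c_n)-\mathbb E(Y_n-c_n)$. ∎

Let $\mathcal D$ be the set of densities on $(0,1)$ that lie in every $L_r$, with the topology of convergence in every $L_r$. It is separable and completely metrizable.

**Proposition 1.3** *The mapping $g\mapsto g^*$ is continuous on $\mathcal D$.*

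**Proof of Proposition 1.3:** Let $g_j\to g$ in $\mathcal D$. Then $\int g_j^2\to\int g^2$, and the quantile functions satisfy $R_j\to R$ almost everywhere. For $\varphi$ continuous on $[0,1]$,
$$\|g_j\circ R_j-g\circ R\|_1\le\int|g_j-\varphi|\,g_j+\|\varphi\circ R_j-\varphi\circ R\|_1+\int|g-\varphi|\,g .$$
The upper limit of the right side is at most $2\|g-\varphi\|_2\|g\|_2$, which can be made arbitrarily small. So $g_j^*\to g^*$ in $L_1$. By (1), the sequence $g_j^*$ is bounded in every $L_r$, so it converges in every $L_r$. ∎

## 2 Convergence of density shapes to uniformity

### 2.1 Conditions for convergence to uniformity

We first show that convergence in probability to a density implies convergence in every $L_r$.

**Proposition 2.1** *Let $f$ have infinite $*$-order, and suppose that $f^{n*}\to g$ in probability. Then exactly one of the following holds:*

*(a) $\{\kappa_n\}$ is bounded, $f^{n*}\to g$ in every $L_r$, and $g^*=g$;*

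*(b) $\kappa_n\to\infty$ and $\int_0^1g\le|\{g=0\}|$.*

*In particular, (a) holds if $g$ is a density or is positive almost everywhere.*

**Proof of Proposition 2.1:** If $\{\kappa_n\}$ is bounded, then $\{f^{n*}\}$ is bounded in every $L_r$ by Proposition 1.2(ii). So it converges in every $L_r$, and $g^*=g$ by Proposition 1.3.

Otherwise, take a subsequence along which $\kappa_n\to\infty$ and $f^{n*}\to g$ almost everywhere. By (1), for $\epsilon>0$,
$$|\{f^{(n+1)*}\le\epsilon\}|=\int_0^1 f^{n*}\,\mathbf 1_{\{f^{n*}\le\epsilon\kappa_n\}}\,du .$$
The portmanteau theorem on the left and Fatou's lemma on the right give $|\{g\le\epsilon\}|\ge\int g$. Letting $\epsilon\downarrow0$ yields the inequality in (b). That inequality forces $\int g<1$ and $|\{g=0\}|>0$.

If $\kappa_n$ had a bounded subsequence, the corresponding iterates would be uniformly integrable, and then $\int g=1$. Hence $\kappa_n\to\infty$. ∎

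The next proposition applies to a general measure. Write
$$\Delta_h\psi(y)=\psi(y+h)-2\psi(y)+\psi(y-h).$$

**Proposition 2.2** *Let $\nu$ be any Borel measure on the line whose support is unbounded above and for which $K(t)$ in (2) is finite for all $t\ge1$. The following statements are equivalent:*

*(a) $c_{n+1}-c_n\to0$;*

*(b) $K''(t)\to0$ as $t\to\infty$;*

*(c) there is a smooth $\psi$ with $\psi''(y)\to\infty$ such that $\int_{(y,y+h]}e^{\psi}\,d\nu\to h$ as $y\to\infty$, for every $h>0$;*

*(d) there is a convex $\psi$ on some $[y_0,\infty)$ such that, for every $h>0$, we have $\Delta_h\psi(y)\to\infty$ and $\int_{(y,y+h]}e^{\psi}\,d\nu$ stays bounded away from $0$ and $\infty$ as $y\to\infty$.*

**Proof of Proposition 2.2:** The assumptions give $K''>0$, $K(t)/t\to\infty$ and $K'(t)\to\infty$. For each fixed $y$,
$$P_t(-\infty,y]\le e^{(t-1)y+K(1)-K(t)}\to0\qquad(t\to\infty). \tag{3}$$
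Put $V_t=Y_t-K'(t)$ for $t\ge2$.

(a) ⇒ (b): Let $t\ge3$, $n=\lfloor t\rfloor$ and $\delta_t=K'(t+1)-K'(t-1)$. By convexity, $\delta_t\le c_{n+2}-c_{n-2}\to0$, and
$$\ln\mathbb E e^{\pm V_t}=K(t\pm1)-K(t)\mp K'(t)\le\delta_t .$$
Since $v^2\le e^v+e^{-v}-2$, we get $K''(t)\le2(e^{\delta_t}-1)\to0$.

(b) ⇒ (c): Define
$$\psi(y)=\ln\int_2^\infty e^{ty-K(t)}K''(t)\,dt. \tag{4}$$
This is finite and smooth, because $K''$ is bounded on $[2,\infty)$ and $K(t)/t\to\infty$. Let $\tau$ be the inverse function of $K'$. Fubini's theorem and the substitution $K'(t)=y+s$ give
$$\int_{(y,y+h]}e^\psi d\nu=\int_2^\infty P_t(y,y+h]\,K''(t)\,dt=\int_{K'(2)-y}^\infty\mathbb P\big(0<s+V_{\tau(y+s)}\le h\big)\,ds .$$
As $y\to\infty$, the last integrand tends to $\mathbf 1_{(0,h)}(s)$ for $s\ne0,h$. By Chebyshev's inequality it is at most $C_h/(1+s^2)$, uniformly in $y$. So the integral tends to $h$.

It remains to show that $\psi''\to\infty$. Now $\psi''(y)$ is the variance of the density
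$$p_y(t)=e^{ty-K(t)-\psi(y)}K''(t),\qquad t>2 .$$
The function
$$e^{2K(t)}K''(t)=\tfrac12\iint(z-z')^2e^{t(z+z')}\,\nu(dz)\,\nu(dz')$$
is log-convex by Hölder's inequality. Therefore $\ln p_y+3K$ is convex in $t$.

Fix $\epsilon>0$, and choose $T>2$ with $K''\le\epsilon^2$ on $[T,\infty)$. For $t>T+1/\epsilon$ and $0<s<1/\epsilon$,
$$\ln p_y(t+s)+\ln p_y(t-s)-2\ln p_y(t)\ge-3\Delta_sK(t)\ge-3 .$$
Hence $p_y(t+s)+p_y(t-s)\ge2e^{-3/2}p_y(t)$. Integrating over $0<s<1/\epsilon$ gives
$$p_y(t)\le\tfrac12e^{3/2}\epsilon\le3\epsilon\qquad(t>T+1/\epsilon),$$
uniformly in $y$.

The $p_y$-mass of $(2,T+1/\epsilon]$ is $O(e^{-y})$, as comparison with the mass of $(T+1/\epsilon+1,\,T+1/\epsilon+2]$ shows. So the interval of length $1/(6\epsilon)$ centred at the mean of $p_y$ has mass at most $\frac12+o(1)$. Thus $\liminf\psi''(y)\ge\frac12(12\epsilon)^{-2}$, and $\epsilon$ was arbitrary.

(c) ⇒ (d) is immediate.

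(d) ⇒ (a): Increasing $y_0$ if necessary, we may assume that the right derivative $\psi'$ is finite on $[y_0,\infty)$. It tends to infinity, since otherwise $\Delta_h\psi\to0$. The concave function $\phi_n(y)=ny-\psi(y)$ is maximal on $[y_0,\infty)$ at
$$y_n=\inf\{y\ge y_0:\psi'(y)\ge n\},$$
and $y_n\to\infty$. If $y_{n+1}-y_n>2h$, then $\Delta_h\psi\le h$ at the midpoint of $[y_n,y_{n+1}]$, which is impossible for large $n$. Hence $y_{n+1}-y_n\to0$.

Fix $h>0$ and put $\rho=e^\psi\nu$. Choose $y'\ge y_0$ and $0<b<B$ such that $b\le\rho(y,y+h]\le B$ for all $y\ge y'$. For large $n$, let
$$a_k=\phi_n(y_n+kh)-K(n),\qquad M_n=\min\{\Delta_h\psi(y_n+h),\,\Delta_h\psi(y_n-h)\}\to\infty .$$
The sequence $a_k$ is concave and maximal at $k=0$, so $a_{\pm2}-a_{\pm1}\le-M_n$. Consequently $a_{\pm k}\le a_{\pm1}-(k-1)M_n$ for all $k\ge1$ for which the left side is defined.

On $[y_0,\infty)$ we have $P_n=e^{\phi_n-K(n)}\rho$. The two intervals of length $h$ adjacent to $y_n$ therefore show that $be^{a_{\pm1}}\le1$. Summing over the intervals $(y_n+kh,y_n+(k+1)h]$ and $(y_n-(k+1)h,y_n-kh]$ with $k\ge2$ that lie above $y'$, we obtain
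$$\mathbb P(|Y_n-y_n|>2h)\le P_n(-\infty,y'+h]+\frac{2B}{b}\sum_{j\ge1}e^{-jM_n}.$$
This tends to zero by (3). Since $h$ was arbitrary, $Y_n-y_n\to0$ in probability.

For $I_n=[y_n-h,y_n+h]$, both $P_n(I_n)$ and $P_{n+1}(I_n)$ now tend to one. But $P_{n+1}(I_n)=\int_{I_n}e^{y-c_n}P_n(dy)$, so $\limsup|c_n-y_n|\le h$. Hence $c_n-y_n\to0$, and (a) follows. ∎

We can now state the main result.

**Theorem 2.3** *For $f$ of infinite $*$-order, the following statements are equivalent:*

*(i) $f^{n*}\to1$ in probability;*

*(ii) $f^{n*}\to1$ in every $L_r$;*

*(iii) $\mu_n\mu_{n+2}/\mu_{n+1}^2\to1$;*

*(iv) $d(\mathcal U,f^{n*})\to0$;*

*(v) $f$ is bounded, or there is a smooth $\psi$ with $\psi''(y)\to\infty$ such that*
$$\lim_{y\to\infty}\int_y^{y+h}e^{\psi(z)}\lambda(e^z)\,dz=h\qquad\text{for every }h>0; \tag{5}$$

*(vi) $f$ is bounded, or there is a convex $\psi$ on some $[y_0,\infty)$ such that, for every $h>0$, we have $\Delta_h\psi(y)\to\infty$ and the integral in (5) stays bounded away from $0$ and $\infty$ as $y\to\infty$.*

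*The equivalence also holds when $\lambda(e^z)\,dz$ is replaced by $\nu(dz)$ in (v) and (vi), with integrals over $(y,y+h]$.*

**Remark** The equivalence of (ii) and (iii) is the theorem of Staudte and Xia. Conditions (v) and (vi) involve neither iterates nor moments. The first is useful for deriving properties of a convergent density, and the second is easier to check. No monotonicity or regularity of $f$ is assumed. Example 2 shows that the averaging in (5) cannot be dropped.

**Proof of Theorem 2.3:** Proposition 2.1 gives (i) ⇒ (ii), and Proposition 1.2(ii) gives (ii) ⇒ (iii) ⇒ (i).

(iii) ⇔ (iv): Write $d_n=d(\mathcal U,f^{n*})$. For $n\ge2$ we have $c_{n-1}\le K'(n)\le c_n$, so
$$\ln\kappa_n\le d_n^2+d_{n+1}^2,\qquad d_n^2\le\ln\kappa_{n-1}+\ln\kappa_n. \tag{6}$$

(iii) ⇔ (v) ⇔ (vi): If $f$ is bounded, then $c_n$ increases to $\ln\|f\|$, and (iii) holds. If $f$ is unbounded, Proposition 2.2 applies to $\nu$ and proves the last assertion of the theorem. It also applies to $\tilde\nu(dz)=\lambda(e^z)\,dz$, for which
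$$\int e^{tz}\,\tilde\nu(dz)=\int_0^\infty s^{t-1}\lambda(s)\,ds=\frac{e^{K(t)}}{t}. \tag{7}$$
The second differences of $\ln t$ tend to zero, so statement (a) for $\tilde\nu$ is again equivalent to (iii). ∎

Under a convexity assumption, the auxiliary function can be eliminated.

**Corollary 2.4** *Let $f$ be unbounded and of infinite $*$-order. Suppose that $-\ln\lambda(e^y)$ differs from a convex function by a bounded amount on some $[y_0,\infty)$. Then $f^{n*}\to1$ in every $L_r$ if and only if*
$$\lim_{s\to\infty}\frac{\lambda(cs)\,\lambda(s/c)}{\lambda(s)^2}=0\qquad\text{for every }c>1. \tag{8}$$

**Proof of Corollary 2.4:** Let $\psi$ be convex with $|\psi(y)+\ln\lambda(e^y)|\le A$ for $y\ge y_0$. Condition (8) says that $\Delta_h\psi\to\infty$ for every $h>0$, so it implies (vi).

If (8) fails, there are $h,M>0$ and $z_k\to\infty$ with $\Delta_h\psi(z_k)\le M$. Put $t_k=\psi'(z_k)$. Since (7) is finite for all $t\ge1$, we have $t_k\to\infty$. The function $t_ky-\psi(y)$ is maximal at $z_k$, and is within $M$ of its maximum on $[z_k-h,z_k+h]$.

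Hence the probability density proportional to $e^{t_ky}\lambda(e^y)$ is at most $e^{2A+M}/(2h)$ on $[y_0,\infty)$. Its mass below $y_0$ tends to zero by (3), so its variance does not tend to zero. Statement (b) of Proposition 2.2 therefore fails for $\tilde\nu$, and so does (iii). ∎

Convergence on average depends only on how fast $\lambda$ decays.

**Theorem 2.5** *Let $f$ have infinite $*$-order.*

*(i) We have $\sum_{n\ge1}d^2(\mathcal U,f^{n*})=\ln\|f\|-\int f\ln f$, where both sides may be infinite. If $f$ is bounded, then $f^{n*}\to1$ almost everywhere.*

*(ii) We have $N^{-1}\sum_{n=2}^Nd^2(\mathcal U,f^{n*})\to0$ if and only if*
$$\ln\lambda(s)/(\ln s)^2\to-\infty\qquad(s\to\infty), \tag{9}$$
*where $\ln0=-\infty$. Under (9), $f^{n*}\to1$ in $L_2$ along a set of integers of density one.*

**Proof of Theorem 2.5:** (i) The series telescopes by Proposition 1.2(iii), and $K'(t)\to\ln\|f\|$. For bounded $f$ we have $\sum\ln\kappa_n<\infty$. Hence $\sum\int_0^1(f^{n*}-1)^2<\infty$, which gives almost everywhere convergence.

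(ii) The average equals $\{K'(N+1)-K'(2)\}/N$. By convexity, it tends to zero if and only if $K(t)=o(t^2)$. The equivalence of this with (9) is a standard Tauberian argument (compare Kasahara, 1978), which we include.

If $K(t)\le\epsilon t^2$ for large $t$, then $\lambda(e^y)\le e^{K(t)-ty}$ with $t=y/(2\epsilon)$ gives $\lambda(e^y)\le e^{-y^2/(4\epsilon)}$ for large $y$. Conversely, suppose that $\lambda(e^y)\le e^{-My^2}$ for large $y$. Using $\lambda(e^y)\le e^{-y}$ for the remaining $y$ in (7), we get $\limsup K(t)/t^2\le1/(4M)$.

Under (9), the non-negative numbers $\ln\kappa_n$ have averages tending to zero, by (6). They therefore tend to zero along a set of density one. ∎

### 2.2 Examples of convergence and non-convergence

In each example, $C$ is the constant that makes $f$ a density, and $f$ has infinite $*$-order.

#### Example 1: The threshold for regular peaks.

For $0<\gamma<1$, let $f(x)=C\exp\{(-\ln x)^\gamma\}$ on $(0,1)$. Then $-\ln\lambda(e^y)=(y-\ln C)^{1/\gamma}$ for $y>\ln C$. By Corollary 2.4, the iterates converge to uniformity if and only if $\gamma<1/2$. The limit for $\gamma=1/2$ is identified in Section 3.1.

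#### Example 2: Step densities.

For $a>0$, let $f=\exp(k^a)$ on disjoint intervals of lengths $Ck^{a-1}\exp(-k^{3a})$, $k\ge1$, and let $f=0$ elsewhere. With $\psi(y)=y^3$,
$$\int_{(y,y+h]}e^\psi\,d\nu=C\sum_{y<k^a\le y+h}k^{a-1}.$$
For $a<1$ this tends to $Ch/a$, so the iterates converge to uniformity. For $a\ge1$, the measure $\nu$ vanishes on arbitrarily remote intervals of length $1/2$. No $\psi$ can then satisfy the $\nu$-form of (v), and convergence fails, although (9) holds.

In the convergent case $a=1/2$, the jumps of $-\ln\lambda(e^y)$ tend to infinity. This function is therefore not within bounded distance of any continuous $\psi$.

#### Example 3: A limit that is not a density.

Let $f$ be non-increasing on its support, with value $e^{k^2}$ on an interval of length $C\exp\{-\sum_{j<k}j(2j+1)\}$, $k\ge1$. The weights $p_{n,k}=P_n\{k^2\}$ satisfy
$$p_{n,k+1}/p_{n,k}=e^{(n-k)(2k+1)}.$$
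This ratio is at least $e^n$ for $k<n$ and at most $e^{-n}$ for $k>n$. Hence $p_{n,n}=p_{n,n+1}\to1/2$.

Since $f^{n*}$ is non-increasing and takes the value $p_{n+1,k}/p_{n,k}$ on an interval of length $p_{n,k}$, it converges in probability to $\mathbf 1_{(0,1/2)}$. So case (b) of Proposition 2.1 occurs, with equality.

## 3 Escape from uniformity

### 3.1 Fixed points and their domains of attraction

By Proposition 2.1, every density that is a limit in probability of the iterates is a fixed point. We now list the fixed points.

Let $\sigma>0$, and let $w$ be a density on the line of the form
$$w(x)=\exp\{-\sigma^2x^2/2+xp(x)+q(x)\}, \tag{10}$$
where $p$ and $q$ are real Borel functions of period one. Let $W$ be its cdf, and define $g_w$ on $(0,1)$ by
$$g_w(W(x))=w(x+1)/w(x).$$
We call $g_w(u)$ and its reflection $g_w(1-u)$ *elementary with parameter $\sigma$*. Taking $p=0$ and $q$ constant gives, with $\Phi$ the standard normal cdf,
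$$g_\sigma(u)=\exp\{-\sigma\Phi^{-1}(u)-\sigma^2/2\}.$$

**Theorem 3.1** *A square-integrable density $g$ on $(0,1)$ satisfies $g^*=g$ if and only if either $g=1$ or the following holds. There are $\sigma>0$ and finitely or countably many disjoint intervals $(a_j,b_j)\subset(0,1)$, of total length one, such that*
$$g(u)=g_j\big((u-a_j)/(b_j-a_j)\big),\qquad a_j<u<b_j,$$
*with every $g_j$ elementary with parameter $\sigma$. In the latter case $\int g^2=e^{\sigma^2}$.*

**Proof of Theorem 3.1:** In both directions $g>0$ almost everywhere. So its cdf $G$ is a homeomorphism of $[0,1]$, and both $G$ and $G^{-1}$ are absolutely continuous. The equation $g^*=g$ holds if and only if
$$g\circ G=g/\kappa\quad\text{almost everywhere} \tag{11}$$
for some constant $\kappa$. Indeed, (11) says that $\kappa g=g\circ G^{-1}$, and integration identifies $\kappa$ as $\int g^2$.

For $g=g_w$, substitution gives $G(W(x))=W(x+1)$, so $g_w$ is a density. Also $g_w(W(x))=\exp\{-\sigma^2x-\sigma^2/2+p(x)\}$. Hence (11) holds with $\kappa=e^{\sigma^2}$. Equation (11) is preserved by reflection. For the general $g$ in the statement, $G$ fixes every $a_j$ and $b_j$, so (11) holds on each interval.

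Conversely, assume (11). If $\kappa=1$, then $\int(g-1)^2=0$. Otherwise write $\kappa=e^{\sigma^2}$ with $\sigma>0$. On the closed set $\{G(u)=u\}$ we have $g=g/\kappa$ almost everywhere, so this set is null. Each component of its complement is mapped onto itself by $G$. After rescaling, and reflecting if necessary, we may suppose that the component is $(0,1)$ and that $G(u)>u$ there.

Let $W$ map $[0,1]$ affinely and increasingly onto $[\frac12,G(\frac12)]$, and extend it to the line by $W(x+1)=G(W(x))$. The forward and backward $G$-orbits of $\frac12$ tend to $1$ and $0$. So $W$ is an absolutely continuous cdf, with density $w>0$ almost everywhere.

The chain rule gives $w(x+1)=g(W(x))\,w(x)$. By (11), $\ell(x)=\ln w(x)+\sigma^2x^2/2$ satisfies $\Delta_1\ell=0$ almost everywhere. Hence $p(x)=\ell(x+1)-\ell(x)$ and $q(x)=\ell(x)-xp(x)$ have period one. This is (10), and $g=g_w$. ∎

Let $g$ be a fixed point with $\int g^2=e^{\sigma^2}>1$, and let $\Lambda$ be the law of $Z=\ln g(U)$. Put
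$$\beta(z)=\frac z2+\frac{z^2}{2\sigma^2},\qquad \pi_g(dz)=e^{\beta(z)}\Lambda(dz).$$
By (1), $e^z\Lambda(dz)$ is the law of $Z+\sigma^2$. Since $\beta(z-\sigma^2)=\beta(z)-z$, the measure $\pi_g$ has period $\sigma^2$. This is the known description of laws rescaled by size biasing, cited in Section 1.1. For $g=g_\sigma$, the measure $\pi_g$ is a multiple of Lebesgue measure.

**Theorem 3.2** *Let $f$ have infinite $*$-order, and let $g$ be a fixed point with $\int g^2=e^{\sigma^2}>1$. The following statements are equivalent:*

*(i) $f^{n*}(U)\to g(U)$ in distribution;*

*(ii) there is a continuously differentiable, piecewise $C^2$ function $\psi$ on some $[y_0,\infty)$ with $\psi''\to\sigma^{-2}$ such that the measure $\rho=e^\psi\nu$ satisfies $\rho(a_n+\cdot)\to\pi_g$ vaguely, where $a_n\to\infty$ is defined for large $n$ by $\psi'(a_n)=n+\frac12$.*

*If $f$ is non-increasing on an interval and zero outside it, and $g$ is non-increasing, these statements are also equivalent to*

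*(iii) $f^{n*}\to g$ in every $L_r$.*

**Remark** For $g=g_\sigma$, add a suitable constant to $\psi$ and note that $a_{n+1}-a_n\to\sigma^2$. Statement (ii) then becomes
$$\psi''\to\sigma^{-2}\quad\text{and}\quad\int_{(y,y+h]}e^\psi\,d\nu\to h\ \text{ for every }h>0 .$$
So the condition for uniformity in Theorem 2.3 is the endpoint $\sigma=0$ of this family.

In Example 1 with $\gamma=1/2$, take $\psi(y)=(y-\ln C)^2-\ln\{2(y-\ln C)\}$. Then $\rho$ is Lebesgue measure on a half-line and $\psi''\to2$. The iterates of $C\exp\sqrt{-\ln x}$ therefore converge in every $L_r$ to the non-uniform density $g_{1/\sqrt2}$.

**Proof of Theorem 3.2:** Let $\Lambda_n$ be the law of $Z_n=Y_n-c_n$. By Proposition 1.2, (i) means that $\Lambda_n\to\Lambda$ weakly.

(i) ⇒ (ii): The probability measures $e^z\Lambda_n(dz)$ converge vaguely, hence weakly, to the probability measure $e^z\Lambda(dz)$. That is, $Z_{n+1}+\ln\kappa_n\to Z+\sigma^2$ in distribution. Since $Z_{n+1}\to Z$ in distribution, $c_{n+1}-c_n\to\sigma^2$. In particular $K$ is not affine, so it is strictly convex and $c_n$ is strictly increasing.

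Let $\psi'$ be linear on each $[c_n,c_{n+1}]$, with $\psi'(c_n)=n+\frac12$, and set $\psi(c_1)=c_1-K(1)$. Then $\psi''\to\sigma^{-2}$ and $a_n=c_n$. Because $\psi(c_{n+1})-\psi(c_n)=(n+1)(c_{n+1}-c_n)$, induction gives $\psi(c_n)=nc_n-K(n)$. Therefore
$$\rho(a_n+dz)=e^{\beta_n(z)}\Lambda_n(dz),\qquad\text{where}\quad \beta_n(z)=\psi(a_n+z)-\psi(a_n)-nz .$$
Since $\beta_n\to\beta$ locally uniformly, (ii) follows.

(ii) ⇒ (i): Define $\beta_n$ by the same formula. Again $\beta_n\to\beta$ locally uniformly. We have $a_{n+1}-a_n\to\sigma^2$, so vague convergence implies that $\rho(y,y+1]$ is bounded for large $y$. Increase $y_0$ so that $\psi''\ge1/(2\sigma^2)$ on $[y_0,\infty)$. Then
$$\beta_n(z)\ge z/2+z^2/(4\sigma^2)\qquad\text{whenever }a_n+z\ge y_0 .$$

The support of $\nu$ is unbounded above, so $\mathbb P(Y_n\le y_0)\to0$ by (3). Given $Y_n>y_0$, the law of $Y_n-a_n$ is proportional to $e^{-\beta_n(z)}\rho(a_n+dz)$. The Gaussian bound makes the tails of these measures uniformly negligible, with or without an additional factor $e^z$. Hence $Y_n-a_n\to Z$ in distribution, and
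$$e^{c_n-a_n}=\mathbb Ee^{Y_n-a_n}\to\mathbb Ee^Z=1 .$$
This proves (i).

(i) ⇔ (iii): Under the monotonicity assumptions, $f^{n*}(1-u)$ and $g(1-u)$ are versions of the quantile functions of $f^{n*}(U)$ and $g(U)$. So (i) gives almost everywhere convergence, and Proposition 2.1 gives (iii). The converse is clear. ∎

### 3.2 Densities with dense orbits

Call $f\in\mathcal D$ *universal* if $\{f^{n*}:n\ge1\}$ is dense in $\mathcal D$. The iterates of a universal density have no limit in probability.

**Theorem 3.3**

*(i) Let $\omega$ be any function on $(0,1)$ with $\omega(x)\to\infty$ as $x\downarrow0$. There is a universal density $f$, positive and continuous on $(0,1]$, with $f(x)\le\omega(x)$ for all small $x$.*

*(ii) The universal densities form a dense $G_\delta$ subset of $\mathcal D$.*

**Remark** By (i), no unbounded envelope at the origin guarantees convergence. With $\omega(x)=-\ln x$, condition (9) holds. The resulting orbit tends to uniformity in $L_2$ along a set of times of density one, and yet it is dense in $\mathcal D$. The passage from (i) to (ii) is the usual Baire argument for universal families; see Grosse-Erdmann (1999).

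**Proof of Theorem 3.3:** (i) Let $g_1,g_2,\dots$ be positive continuous densities on $[0,1]$ that form a dense subset of $\mathcal D$, each occurring infinitely often. Fix a further positive continuous density $g_0$ on $[0,1]$, an integer $n_0\ge3$ and $\eta\in(0,1)$. Put
$$M_0=\max g_0,\qquad A_k=4M_{k-1}/\min g_k,\qquad M_k=A_k\max g_k .$$
Thus $M_0\ge1$ and $4M_{k-1}\le A_kg_k\le M_k$. Choose integers $n_0<n_1<n_2<\cdots$ growing so fast that, for $k\ge1$,
$$2^{1-n_k}M_k^{\,n_{k-1}+k}\le2^{-k}\eta,\qquad \omega\ge M_k\ \text{ on }D_k:=(2^{1-n_k},2^{2-n_k}). \tag{12}$$
The intervals $D_k$ are disjoint.

Inside $D_k$, place a closed interval $B_k$ parametrized by
$$x_k(v)=\min B_k+\int_0^v\Big(\frac{2M_{k-1}}{A_kg_k(u)}\Big)^{n_k}du,\qquad0\le v\le1 .$$
Its length is at most $2^{-n_k}$, so it fits. Define $\tilde f(x_k(v))=A_kg_k(v)$. Then
$$\tilde f(x)^{n_k}\,dx=(2M_{k-1})^{n_k}\,dv\qquad\text{on }B_k. \tag{13}$$

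Off the $B_k$, put $\tilde f=g_0$, except on two short intervals adjoining each $B_k$. Take these inside $D_k$, with total length at most $M_k^{-n_k-k}$, and interpolate continuously on them with $g_0\le\tilde f\le M_k$. By (12),
$$\int_{D_j}\tilde f^{\,t}\le2^{-j}\eta\qquad\text{for }0\le t\le n_{j-1}+j. \tag{14}$$
So $\tilde f$ lies in every $L_r$, and $1\le\int\tilde f\le1+\eta$. The density $f=\tilde f/\int\tilde f$ is positive and continuous on $(0,1]$, and is at most $\omega$ near zero.

Let $t=n_k+r$, where $0\le r\le k$ is an integer. The intervals $D_j$ with $j>k$ contribute at most $1$ to $\int\tilde f^{\,t}$, by (14). The two intervals adjoining $B_k$ also contribute at most $1$. Everywhere else outside $B_k$ we have $\tilde f\le M_{k-1}$. Hence
$$\int_{(0,1)\setminus B_k}\tilde f^{\,t}\le3M_{k-1}^t .$$
On the other hand, (13) gives
$$\int_{B_k}\tilde f^{\,t}=(2M_{k-1})^{n_k}A_k^r\int_0^1g_k^r\ \ge\ 2^{n_k}M_{k-1}^t .$$
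Consequently
$$\int_0^1\tilde f^{\,n_k+r}=(1+\theta_{k,r})(2M_{k-1})^{n_k}A_k^r\int_0^1g_k^r,\qquad0\le\theta_{k,r}\le3\cdot2^{-n_k}. \tag{15}$$

By (13), the cdf of $f^{n_k}/\mu_{n_k}$ at $x_k(v)$ equals $\alpha_k+\gamma_kv$, where $\gamma_k=(1+\theta_{k,0})^{-1}$ and $0\le\alpha_k\le1-\gamma_k$. Proposition 1.2(i) and (15) now give
$$f^{n_k*}(\alpha_k+\gamma_kv)=\frac{1+\theta_{k,0}}{1+\theta_{k,1}}\,g_k(v),\qquad0<v<1 .$$
They also give $\int(f^{n_k*})^r=(1+o(1))\int g_k^r$ for each fixed integer $r\ge1$.

Let $k\to\infty$ through the indices for which $g_k$ equals a given member $g$ of our list. Then $f^{n_k*}\to g$ pointwise on $(0,1)$, and the sequence is bounded in every $L_r$. So $f^{n_k*}\to g$ in $\mathcal D$, and $f$ is universal.

(ii) By (14), $\int(\tilde f-g_0)^{n_0}\le\eta$. Thus $f$ is as close to $g_0$ in $L_{n_0}$ as we wish when $\eta$ is small. Since $g_0$ and $n_0$ were arbitrary and the $L_r$ norms increase with $r$, the universal densities are dense in $\mathcal D$.

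They form the set $\bigcap_O\bigcup_n\{f:f^{n*}\in O\}$, where $O$ runs through a countable base of non-empty open sets. Each union is open by Proposition 1.3. ∎

## 4 Summary and Discussion

For densities of infinite $*$-order, convergence to uniformity is decided by the high level sets. It holds when $f$ is bounded. Otherwise it holds exactly when $|\{f>e^y\}|$ is, in the averaged sense (5), of the form $e^{-\psi(y)}$ with $\psi''\to\infty$. This requires both that the level sets shrink faster than at every lognormal rate and that they shrink regularly. The rate condition alone is equivalent to convergence of the averaged divergences. It does not rule out a dense orbit.

Staudte and Xia interpreted the iteration as a progressive loss of information about shape. For bounded densities, Theorem 2.5 makes this exact: the symmetrized divergences of the iterates sum to the difference between the Shannon entropy and the min-entropy of $f$. For unbounded densities, the iteration magnifies ever higher parts of the peak, and Theorem 3.3 shows that these parts can carry arbitrary shapes.

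The proof of Theorem 2.3 uses only the laws of the variables $f^{n*}(U)$, and these are determined by (1). The theorem therefore also holds for multivariate densities, if $Q$ is replaced at each step by any measurable map that carries the uniform law on the unit cube to the current density.

For non-monotone $f$, Theorem 3.2 determines only whether the values of the iterates converge in law to those of a given non-uniform fixed point. Convergence in $L_r$ also depends on how the level sets are arranged on the line, and we have not characterized it in that case.
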